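# The Price of Stability: A Square-Root Law for In-context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ildiz, Papailiopoulos and Oymak obtained generalization bounds for in-context learning (ICL) by assuming that replacing one of $m$ prompt examples moves the risk by at most $K/m$. We ask how small $K$ can be for an algorithm that actually learns. For tasks with a common input distribution, the answer is the square root of the task complexity. Every task family of dimension $d$ can be learned at the minimax rate, at all prompt lengths, with $K=O(\sqrt d)$. For $T$ tasks, the best worst-case constant is $\Theta(\sqrt{\log T})$. Extra stability is exponentially expensive: learning Gaussian halfspaces with constant $K$ takes prompts of length $d\exp(\Theta(1+d/K^2))$. Exponentially many such tasks can nevertheless be memorized with $K=O(1)$, so strong stability permits memorization while ruling out transfer. Finally, for arbitrary labels and VC dimension $d$, stability costs an excess risk of $\tilde\Theta(\sqrt d/K)$, in place of the $\tilde\Theta(d/K)$ known for pointwise stability.

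## 1 Introduction

A transformer that reads labeled examples and answers a query acts as a learning algorithm. Li et al. [1] built a statistical theory on this view. For training on $T$ tasks with $n$ examples each, they bound the excess multitask (MTL) risk by roughly
$$(1+K\log n)\sqrt{\dim(\mathcal A)/(nT)}.$$
Here $\mathcal A$ is the class of algorithms realized by the architecture, and $K$ is an error-stability constant shared by all its members at all prompt lengths.

This guarantee is useful when $K$ is small and $\mathcal A$ contains a good learner. The two requirements compete, since an algorithm that barely reacts to examples cannot learn much from them. This raises a question that no choice of architecture can avoid:

*What is the smallest $K$ that is compatible with learning in context?*

We study it for tasks that differ only in their labels, as in the i.i.d. experiments of [1]. Our results are as follows.

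- **The optimal stability constant (Sec 3).** A single $O(\sqrt d)$-stable algorithm attains the minimax rate at every prompt length. Its stability holds on arbitrary prompts. For $T$ tasks this gives $K=O(\sqrt{\log T})$, and we prove a matching lower bound.
- **Memorization versus transfer (Sec 4).** For halfspaces we determine the prompt length that each $K$ requires. The cost of stability is paid by algorithms that transfer to unseen tasks, and is avoided by algorithms that memorize the source tasks.
- **Competing with ERM (Sec 5).** Without assumptions on the labels, we determine the excess risk of $K$-stable learning up to a factor $\sqrt{\log}$.

Section 2 gives the setup, and the appendix contains the complete proofs.

### 1.1 Related work

Error stability goes back to [2, 3]. The closest learning result is due to Dagan and Feldman [4], who study *pointwise* stability. In our notation, they show that $K$-stable learning of a class of VC dimension $d$ has an error floor $\tilde\Theta(d/K)$, even without label noise. Error stability on all tasks is pointwise stability, because point masses are tasks. We show that a common input distribution removes the floor for noiseless tasks and reduces it to $\sqrt d/K$ in general. Chakraborty, Luo and Barber [5] determine stability-constrained risks for mean estimation and nonparametric regression. Their general lower bounds compare two distributions, and such a comparison gives only $K\gtrsim1$ for noiseless binary tasks.

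Stable learning is related to Lipschitz extension. Extension from $T$ points into Hilbert space costs $O(\sqrt{\log T})$ [6], and extension from a set of doubling dimension $d$ into any Banach space costs $O(d)$ [7]. Following the solution of Ball's problem for $\ell_1$ [8], Naor [9] obtained $O(\sqrt{\log T})$ for $L_1$ targets. His method applies a Hölder map and then undoes the Hölder loss. The detour through Hilbert space in our Lemma A.3 is an instance of this principle, and we claim no new bound for $T$-point extension. Used as black boxes, these theorems inflate the *error* by the same factor as the stability constant. Our algorithm avoids that loss and pays only $\sqrt d$ on infinite families.

Our exponential lower bound has a linear analogue for operators on $L_1$ [10], which underlies the extension lower bound in [11]. Ours concerns nonlinear algorithms that are accurate only on average over random prompts.

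We also borrow Gaussian smoothing of a maximum [12], estimators built from pairwise tests [13], majorities of three [14], and the integration by parts used in score attacks [15].

## 2 Problem Setup

*Notation.* The symbols $c,C>0$ denote absolute constants. All tasks have input distribution $\mu$. The norms $\|\cdot\|_p$ and the product $\langle\cdot,\cdot\rangle$ refer to $L_p(\mu)$, and $|\cdot|$ is the Euclidean norm. Labels and predictions lie in $[-1,1]$, and $\operatorname{sgn}0=0$.

**In-context learning setting.** An algorithm maps each prompt $S=(x_j,y_j)_{j=1}^m$ to a predictor $g_S$. Like a pretrained model, it may depend on $\mu$ and on the task family. The risk on a task $\mathcal D$ is $\mathcal L_{\mathcal D}(g)=\mathbb E|y-g(x)|$. If $f^\star(x)=\mathbb E[y\mid x]$, the *error* at length $m$ is $\mathbb E\|g_S-f^\star\|_1$, where $S\sim\mathcal D^m$. We identify a noiseless task with its labeling function. Its error equals its expected risk.

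**Definition 2.1 (Stability).** An algorithm is *$K$-stable on $\mathcal D$* if
$$|\mathcal L_{\mathcal D}(g_S)-\mathcal L_{\mathcal D}(g_{S'})|\le K/m$$
for every $m$ and all prompts $S,S'$ of length $m$ that differ in one example. It is *strongly $K$-stable* if $\|g_S-g_{S'}\|_1\le K/m$ for all such prompts.

The first notion is the primary condition in [1, Assumption 3.1]. The second implies that condition, with constant $LK$, for every task and every $L$-Lipschitz loss. Our algorithms satisfy the strong notion. Our lower bounds use only the first, at a single prompt length. On a noiseless binary task $f$ it reads
$$|\langle g_S-g_{S'},f\rangle|\le K/m.\tag{1}$$

**Definition 2.2 (Task dimension).** A family $\mathcal F$ of $[-1,1]$-valued functions has *dimension at most $d$*, where $d\ge1$, if the following holds for all $r>0$ and $\lambda\ge2$. Every subset whose pairwise $L_1$ distances lie in $(r,\lambda r]$ has at most $\lambda^d$ elements.

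This is the doubling dimension up to a constant factor. Any $T\ge2$ functions have dimension at most $\log_2T$. Halfspaces through the origin of Gaussian $\mathbb R^p$ have dimension $O(p)$.

## 3 Optimal Stability in In-context Learning

### 3.1 A Stable Algorithm with the Minimax Rate

**Theorem 3.1.** Let $\mathcal F$ have dimension at most $d$, and let $\sigma\in[0,1]$. There is a deterministic, strongly $C\sqrt d$-stable algorithm with the following property. For every $m\ge1$ and every task with $\mathbb E(y-f^\star(x))^2\le\sigma^2$,
$$\mathbb E\|g_S-f^\star\|_1\le C\left(\inf_{f\in\mathcal F}\|f-f^\star\|_1+\sigma\sqrt{\frac dm}+\frac dm\right).$$

The last two terms are the classical minimax rate without any stability constraint. The constant $K$ depends on neither $m$ nor $\sigma$. When $\mathcal F$ consists of the $T$ source tasks, we obtain a stable counterpart of the greedy MTL algorithm of [1]. The first term is then the distance from the target to the nearest source task.

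**Proof sketch.** Each candidate function receives a score that one example changes by $O(1/m)$. We perturb the scores by a Gaussian process and select the best candidate. At accuracy $r$, one example moves the mean of this selection by $O(\sqrt{d/r}/m)$ in $L_2$. We then output the expected pointwise median of three independent selections. The median responds only where the selections disagree, which is a region of size $O(r)$. Cauchy–Schwarz gains a factor $\sqrt r$ and leaves $\sqrt d/m$. Interpolating between values of $r$ gives stability on all prompts. See Appendix A. ∎

### 3.2 A Matching Lower Bound

**Theorem 3.2.** Let $T\ge C$ and $\log T\le m\le T^c$. There are $T$ noiseless binary tasks with a common input distribution for which the following holds. If an algorithm is $K$-stable on these tasks and its task-averaged error at length $m$ is at most $1/20$, then
$$K\ge \frac{c\sqrt{\log T}}{\log(2m/\log T)}.$$

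The proof is in Appendix B. Taking $m=\lceil20A\log T\rceil$ answers our question.

**Corollary 3.3.** Fix a sufficiently large constant $A$. Consider the constants $K$ such that every family of $T$ noiseless tasks with a common input distribution admits an algorithm that is $K$-stable on the family and has error at most $A\log T/m$ on each task, for all $m$. Their infimum is $\Theta(\sqrt{\log T})$.

## 4 Stability and Transfer to Unseen Tasks

Let the input $(x,x_0)\in\mathbb R^d\times\mathbb R$ be standard Gaussian. A *halfspace task* is the sign of a nonconstant affine function of the input. Source and target tasks are drawn as
$$f_w=\operatorname{sgn}(w\cdot x-x_0),\qquad w\sim\mathcal N(0,I_d/d).$$
The *transfer error* is the error averaged over $w$.

**Theorem 4.1.**

(a) Suppose an algorithm is $K$-stable on every halfspace task and has transfer error at most $1/20$ at length $m$. Then $m\ge c\,d\,e^{cd/K^2}$.

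(b) For every $K\ge C$, some strongly $K$-stable algorithm has error at most $1/20$ on every halfspace task whenever $m\ge C\,d\,e^{Cd/K^2}$.

Thus prompts of linear length require $K\gtrsim\sqrt d$, and prompts of polynomial length require $K\gtrsim\sqrt{d/\log d}$.

**Proof sketch.** The posterior mean of $w$ is a weighted sum of the inputs, with weights given by the facets of the set of consistent $w$. Each input defines a linear function of the query, which we split into a clipped part and a tail. The clipped part is an average of halfspaces, so stability controls it. The tails are small and nearly orthogonal. An entropy inequality shows that clipping at level $\sqrt{\log(m/d)}$ suffices on average. Part (b) uses a kernel smoother. See Appendix C. ∎

Memorization faces no such obstacle.

**Proposition 4.2.** Draw $T\le e^{cd}$ source tasks. With probability at least $1-Ce^{-cd}$, some strongly $64$-stable algorithm has error at most $64\log T/m$ on every source task, for all $m$.

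By Theorem 4.1(a), every strongly $64$-stable algorithm fails to transfer until $m=e^{\Omega(d)}$. A small stability constant together with a small MTL risk is therefore no evidence of transfer.

Theorem 4.1 also limits the bound of [1]. Suppose $\mathcal A$ is $K$-stable on halfspace tasks and contains an algorithm that transfers at some length up to $n$. Then $K\gtrsim\sqrt{d/\log(2+n/d)}$. Consequently, that bound improves on the elementary $\sqrt{\dim(\mathcal A)/T}$ rate only when $n\gg d$.

## 5 Extension to Arbitrary Labels

Li et al. [1, Hypothesis 1] propose that a transformer can compete with empirical risk minimization (ERM). We now ask this of a stable algorithm, uniformly over distributions of binary labels. The *excess risk* is $\mathbb E\mathcal L_{\mathcal D}(g_S)-\inf_{f\in\mathcal F}\mathcal L_{\mathcal D}(f)$.

**Theorem 5.1.**

(a) Let $\mathcal F$ be a $\{\pm1\}$-valued class of VC dimension $d\ge1$. For every $\mu$ and $K>0$, some strongly $K$-stable algorithm has excess risk at most $C(\sqrt{d/m}+\sqrt d/K)$ on every binary task, for all $m$.

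(b) Let $\mathcal F$ be the halfspaces of Gaussian $\mathbb R^d$, with $d\ge3$. Every algorithm that is $K$-stable on the halfspace tasks has worst-case excess risk at least
$$c\min\left\{1,\ \sqrt{\frac dm}+\frac{\sqrt d}{K\sqrt{\log(e+m/K^2)}}\right\}.$$

In particular, for $m\gg d$, matching ERM's rate $\sqrt{d/m}$ requires $K\gtrsim\sqrt m$, and this is sufficient. At that value, the stability factor in [1] cancels the gain from the prompt length. The proof is in Appendix D.

## 6 Conclusions

The constant in the $K/m$ stability assumption is governed by the square root of the task dimension. This much is always enough, and for halfspaces any substantial improvement costs exponentially longer prompts.

Our lower bounds apply to every architecture. Our upper bounds concern abstract algorithms, and we do not show that a small or norm-bounded transformer implements them. Three questions remain: (1) Can such a transformer attain $K\asymp\sqrt d$? (2) For which families can Theorem 3.1 be made computationally efficient? (3) Does the same law hold for prompts generated by dynamical systems?

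## Organization of the Appendix

- Appendix A proves Theorem 3.1 and Proposition 4.2.
- Appendix B develops a lower bound for noisy labels and proves Theorem 3.2.
- Appendices C and D prove Theorems 4.1 and 5.1.

We use Haussler's bound [16]. Under any distribution, a class of VC dimension $v$ has a subset of size at most $e(v+1)(2e/\varepsilon)^v$ such that each member of the class disagrees with some member of the subset with probability at most $\varepsilon$.

## A Construction of the Stable Algorithm

A set is *$r$-separated* if its pairwise distances exceed $r$. Separated subsets of $\mathcal F$ are finite, since $\mathcal F$ has finite dimension and diameter at most $2$.

**Lemma A.1.** If $\mathcal N\subset\mathcal F$ is $r$-separated and $f_0\in\mathcal F$, then
$$\sum_{f\in\mathcal N}e^{-d\|f-f_0\|_1/(8r)}\le e^{5d}.$$

**Proof.** At most $(2k)^d$ points of $\mathcal N$ lie within $kr$ of $f_0$. As $d\ge1$, the sum is at most
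$$\sum_{k\ge1}\big(2ke^{-(k-1)/8}\big)^d\le\big(2(1-e^{-1/8})^{-2}\big)^d\le e^{5d}.\qquad∎$$

**Lemma A.2.** Let $v_1,\dots,v_N$ lie in a Hilbert space, let $Z$ be standard Gaussian on their span, and let $s>0$. For $R\in\mathbb R^N$, let $\hat\imath$ maximize $s\langle Z,v_i\rangle-R_i$, and put $G(R)=\mathbb Ev_{\hat\imath}$. Then $\|G(R)-G(R')\|\le\|R-R'\|_\infty/s$.

**Proof.** The function $\Phi_R(z)=\max_i\{s\langle z,v_i\rangle-R_i\}$ has gradient $sv_{\hat\imath}$ almost everywhere. Gaussian integration by parts gives $G(R)=\mathbb E[Z\Phi_R(Z)]/s$. Pair the difference with a unit vector and use $|\Phi_R-\Phi_{R'}|\le\|R-R'\|_\infty$. ∎

For finite $\mathcal N\subset\mathcal F$, call $R:\mathcal N\to(0,\infty)$ a *score* if $R(f)+R(h)\ge\|f-h\|_1$ for all $f,h\in\mathcal N$.

**Lemma A.3.** There is a map $\Psi$ from scores to $[-1,1]$-valued functions such that
$$\|\Psi(R)-f\|_1\le220R(f)\quad\text{for all }f\in\mathcal N,$$
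$$\|\Psi(R)-\Psi(R')\|_1\le C\sqrt d\,\|R-R'\|_\infty.$$

**Proof.** First replace $R$ by $f\mapsto\min_h\{R(h)+\|f-h\|_1\}$. The result is a $1$-Lipschitz score no larger than $R$, and the replacement does not increase sup-norm distances. So it suffices to treat the convex set of $1$-Lipschitz scores.

**Step 1: One scale.** On the product of the input space with $[-1,1]$, with measure $\mu\otimes\mathrm{Leb}$, define $\chi_f(x,u)=\mathbf 1\{u\le f(x)\}$. Then
$$\|\chi_f-\chi_h\|_2^2=\|\chi_f-\chi_h\|_1=\|f-h\|_1.$$
The map $(JG)(x)=-1+\int_{-1}^1G(x,u)\,du$ is $1$-Lipschitz in $L_1$, and $J\chi_f=f$.

For $r>0$, fix a maximal $r$-separated set $\mathcal N_r\subset\mathcal N$. Apply Lemma A.2 to $(\chi_f)_{f\in\mathcal N_r}$ with $s=\sqrt{r/d}$. Write $\hat f$ for the selected function, and put
$$G_r(R)=\mathbb E\chi_{\hat f},\qquad\Psi_r(R)=J\phi(G_r(R)),\qquad\phi(p)=3p^2-2p^3.$$
Thus $\Psi_r(R)$ is the expected pointwise median of three independent copies of $\hat f$.

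Suppose $f_0\in\mathcal N_r$ has $R(f_0)\le4r$, and write $D_f=\|f-f_0\|_1$. Optimality of $\hat f$ and the score inequality give
$$s\langle Z,\chi_{\hat f}-\chi_{f_0}\rangle\ge R(\hat f)-R(f_0)\ge D_{\hat f}-8r.$$
Hence $D_{\hat f}/2\le8r+\max_fW_f$, where $W_f=s\langle Z,\chi_f-\chi_{f_0}\rangle-D_f/2$. For $\lambda=d/(2r)$ we have $\mathbb Ee^{\lambda W_f}=e^{-dD_f/(8r)}$. Jensen's inequality and Lemma A.1 give $\mathbb E\max_fW_f\le5d/\lambda=10r$. Therefore
$$\|G_r(R)-\chi_{f_0}\|_2^2\le\mathbb ED_{\hat f}\le36r.$$

For $p,q\in[0,1]$ and $b\in\{0,1\}$, the bound $0\le\phi'(p)\le6|p-b|$ implies
$$|\phi(p)-\phi(q)|\le3|p-q|\,(|p-b|+|q-b|).$$
Use this with $b=\chi_{f_0}$. Taking $q=b$ gives
$$\|\Psi_r(R)-f_0\|_1\le108r.\tag{2}$$
If also $R'(f_0)\le4r$, then Cauchy–Schwarz and Lemma A.2 give
$$\|\Psi_r(R)-\Psi_r(R')\|_1\le3\cdot\frac{\|R-R'\|_\infty}{s}\cdot12\sqrt r=36\sqrt d\,\|R-R'\|_\infty.\tag{3}$$

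**Step 2: All scales.** Let $\rho=\min R$, attained at $f_1$. If $\rho\le2r$, a point $f_0\in\mathcal N_r$ within $r$ of $f_1$ has $R(f_0)\le3r$. So (2) gives $\|\Psi_r(R)-f_1\|_1\le109r$, and (3) applies whenever $\|R-R'\|_\infty\le r$.

For $r\in2^{\mathbb Z}$ and $\rho\in[r,2r]$, define
$$\Psi(R)=(2-\rho/r)\Psi_r(R)+(\rho/r-1)\Psi_{2r}(R).$$
These definitions agree at the endpoints. We have $\|\Psi(R)-f_1\|_1\le218\rho$ and $\|f_1-f\|_1\le\rho+R(f)$, which proves the first claim.

Now let $R,R'$ have their minima in the same interval $[r,2r]$, and let $\delta=\|R-R'\|_\infty\le r$. Then
$$\|\Psi(R)-\Psi(R')\|_1\le36\sqrt d\,\delta+\frac\delta r\|\Psi_r(R)-\Psi_{2r}(R)\|_1\le(36\sqrt d+327)\delta.$$
Along the segment between any two scores, the minimum is positive and piecewise linear. The segment therefore splits into finitely many pieces of the kind just treated. Summing over them proves the second claim. ∎

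### A.1 Proof of Theorem 3.1

Let $\theta=\min\{1/8,\sqrt{d/m}/\sigma\}$, with $\theta=1/8$ when $\sigma=0$, and let $r=d/(2\theta m)$. Take a maximal $r$-separated set $\mathcal N\subset\mathcal F$ and define
$$R_S(f)=\max_{h\in\mathcal N}\Big\{\tfrac12\|f-h\|_1+\frac1m\sum_{j=1}^m\big(2y_j-f(x_j)-h(x_j)\big)\operatorname{sgn}\big(h(x_j)-f(x_j)\big)\Big\}.\tag{4}$$
The choice $h=f$ shows that $R_S\ge0$. The sum is antisymmetric in $(f,h)$, so $R_S(f)+R_S(h)\ge\|f-h\|_1$. Replacing one example changes $R_S$ by at most $8/m$. By Lemma A.3, the algorithm $g_S=\Psi(R_S+r)$ is strongly $C\sqrt d$-stable.

For accuracy, let $f_0\in\mathcal N$ be nearest to $f^\star$. Put $D_h=\|h-f_0\|_1$ and
$$V_h=-|h(x)-f_0(x)|+2\big(y-f^\star(x)\big)\operatorname{sgn}\big(h(x)-f_0(x)\big).$$
Let $U_h=D_h/2+\frac1m\sum_jV_h(x_j,y_j)$. Expanding (4) gives
$$R_S(f_0)\le\max_hU_h+\frac2m\sum_j|f^\star(x_j)-f_0(x_j)|.$$
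We have $V_h\le4$, $\mathbb EV_h=-D_h$ and $\mathbb EV_h^2\le2D_h+4\sigma^2$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb Ee^{\theta mU_h}\le\exp\big(-\theta mD_h/4+4m\theta^2\sigma^2\big).\tag{5}$$
As $\theta m/4=d/(8r)$, Lemma A.1 yields $\mathbb E\max_hU_h\le10r+4\theta\sigma^2$. Consequently,
$$\mathbb E\|g_S-f^\star\|_1\le C\big(\|f_0-f^\star\|_1+r+\theta\sigma^2\big).$$
Finally, $\|f_0-f^\star\|_1\le\inf_{f\in\mathcal F}\|f-f^\star\|_1+r$, and $r+\theta\sigma^2\le C(d/m+\sigma\sqrt{d/m})$. ∎

### A.2 Proof of Proposition 4.2

By Gaussian concentration and a union bound, with the stated probability all source vectors satisfy $|w_k|^2\ge0.9$ and $w_k\cdot w_l\le0.1$ for $k\ne l$. The normals $(w_k,-1)$ then make angles above $\pi/4$, so the tasks are $1/2$-separated.

Use (4) with $\mathcal N$ equal to the set of source tasks, and define
$$g_S=\sum_{f\in\mathcal N}(1-4R_S(f))_+\,f.$$
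At most one coefficient is nonzero. Replacing an example thus changes at most two coefficients, each by at most $32/m$.

For every $f\in\mathcal N$ we have $\|g_S-f\|_1\le8R_S(f)$, as one sees by considering $R_S(f)<1/4$ and $R_S(f)\ge1/4$ separately. If $f$ is the true task, then (5) with $\theta=1/8$ and $\sigma=0$ gives $\mathbb ER_S(f)\le8\log T/m$. ∎

## B Lower Bounds from Noisy Labels

Let $\mathrm{clip}_t(s)=\max\{-t,\min\{s,t\}\}$ and $\mathrm{tail}_t(s)=s-\mathrm{clip}_t(s)$. For standard Gaussian $x$ and a unit vector $u$,
$$\mathrm{clip}_t(u\cdot x)=\frac12\int_{-t}^t\operatorname{sgn}(u\cdot x-b)\,db,\qquad\|\mathrm{tail}_t(u\cdot x)\|_2\le e^{-t^2/4}.\tag{6}$$
The inequality follows from $\varphi(s+t)\le e^{-t^2/2}\varphi(s)$ for $s,t\ge0$, where $\varphi$ is the standard normal density.

Throughout, $w\sim\mathcal N(0,I_d/d)$. Thus $\mathbb E|w|^2=1$ and $\mathbb E|w|\ge\sqrt{2/\pi}$. For any $[-1,1]$-valued $f$, possibly depending on $w$, Cauchy–Schwarz gives
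$$\mathbb E\langle g_S,w\cdot x\rangle\ge\mathbb E\langle f,w\cdot x\rangle-\sqrt{2\,\mathbb E\|g_S-f\|_1}.\tag{7}$$

The *logistic model* has Gaussian $x\in\mathbb R^d$, with $d\ge3$, and binary labels with
$$\mathbb E[y\mid x,w]=\eta(w\cdot x),\qquad\eta(s)=a\tanh(s/\tau),\quad a\in(0,1].$$
The input may carry additional independent coordinates. Write $h_w=\operatorname{sgn}(w\cdot x)$. Since $\mathbb E|w|^{-2}\le3$,
$$\tfrac12\mathbb E\big(1-|\tanh(w\cdot x/\tau)|\big)\le\mathbb Ee^{-2|w\cdot x|/\tau}\le\tau.\tag{8}$$
When $a=1$, the left side equals $\mathbb P(y\ne h_w(x))$.

**Lemma B.1.** Suppose every halfspace of $\mathbb R^d$ is within $L_2$ distance $\kappa$ of a function $f$ satisfying (1) for all neighboring prompts of length $m$. If $\mathbb E\|g_S-h_w\|_1\le1/8$ in the logistic model, then for all $t\ge0$,
$$\frac18\le a\left[\frac{Kt}{\sqrt d}+\big(\kappa t+e^{-t^2/4}\big)\sqrt{\frac m{\tau d}}\right].$$

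**Proof.** By (7), $\mathbb E\langle g_S,w\cdot x\rangle\ge2/\pi-1/2>1/8$. We bound this correlation from above.

Let $v(g)=\mathbb E_x[g(x)x]$ and $z_j=(x_j,y_j)$. Define
$$\psi_j=\mathbb E[g_S\mid w,z_j]-\mathbb E[g_S\mid w],\qquad\zeta_j=\frac{y_j\eta'(w\cdot x_j)}{1+y_j\eta(w\cdot x_j)}\,x_j.$$
The vector $\zeta_j$ is the gradient in $w$ of the log-likelihood of $z_j$. It is centered given $w$ and satisfies $|\zeta_j|\le2|x_j|/\tau$. Gaussian integration by parts in $w$ therefore gives
$$\mathbb E\langle g_S,w\cdot x\rangle=\frac1d\sum_j\mathbb E[v(\psi_j)\cdot\zeta_j].$$

Given $w$, the $\psi_j$ are orthogonal projections of $g_S$ onto mutually orthogonal spaces. Hence $\sum_j\mathbb E\|\psi_j\|_2^2\le1$. Averaging (1) shows that $\psi_j$ has inner product at most $K/m+\kappa\|\psi_j\|_2$, in absolute value, with every halfspace. By (6),
$$|v(\psi_j)|\le Kt/m+\big(\kappa t+e^{-t^2/4}\big)\|\psi_j\|_2.$$

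Given $x_j$, the density of $w\cdot x_j$ is at most $\sqrt{d/(2\pi)}/|x_j|$. Also $\int\eta'=2a$ and $\int(\eta')^2/(1-\eta^2)\le2a^2/\tau$. It follows that
$$\mathbb E|\zeta_j|\le a\sqrt d,\qquad\mathbb E|\zeta_j|^2\le a^2d/\tau.$$
Combining these bounds by Cauchy–Schwarz proves the lemma. ∎

### B.1 Proof of Theorem 3.2

Put $B=m/\log T$, and let $c_0$ be a small absolute constant. Set
$$\tau=(c_0/B)^4,\qquad d=\left\lfloor\frac{\log T}{32\log(1/\tau)}\right\rfloor.$$
The assumptions on $T$ and $m$ ensure $d\ge3$. Moreover, $m/d\le64B\log(1/\tau)\le1/\tau$.

By Haussler's bound, there is a set $\mathcal H$ of halfspaces that approximates every halfspace to disagreement probability $\tau^3$, with $|\mathcal H|\le\tau^{-4(d+1)}\le T^{1/4}$. Let $\bar h_w\in\mathcal H$ approximate $h_w$.

**Step 1: The tasks.** The input is $(x,i)$, where $x$ is Gaussian and $i$ is independent and uniform on $\{1,\dots,\lceil m^2/\tau\rceil\}$. For $k\le T_1=\lceil T/2\rceil$, draw $w_k$ and independent variables $\xi_{k,i}$ with distribution function $(1+\tanh)/2$. Set
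$$f_k(x,i)=\operatorname{sgn}(w_k\cdot x-\tau\xi_{k,i}).$$
The remaining tasks are halfspaces in $x$ and include all of $\mathcal H$.

**Step 2: These tasks imitate the logistic model.** Let $Q$ be the law of $(\bar h_w,S)$ in the logistic model with $a=1$. Let $\widehat Q$ be the law of $(\bar h_{w_k},S)$, where $k$ is uniform on $\{1,\dots,T_1\}$ and $S$ is labeled by $f_k$.

The $m$ indices in a prompt are distinct with probability at least $1-\tau$. Given such inputs, the conditional law under $\widehat Q$ is the empirical law of $T_1$ independent draws from the conditional law under $Q$.

By (8), each label disagrees with $\bar h_w$ with $Q$-probability at most $2\tau$. By Markov's inequality, at most $\sqrt\tau m$ labels disagree, except with probability $2\sqrt\tau$. Given the inputs, the number of pairs $(\bar h,y_1,\dots,y_m)$ with this property is at most
$$T^{1/4}(e/\sqrt\tau)^{\sqrt\tau m}\le T^{1/2}.$$

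For any law $q$ and finite set $E$, the empirical law of $T_1$ draws has expected total variation distance at most $\frac12\sqrt{|E|/T_1}+q(E^c)$ from $q$. Averaging over the construction, we obtain
$$\mathbb E\,\mathrm{TV}(\widehat Q,Q)\le\tau+2\sqrt\tau+T^{-1/4},\qquad\mathbb E\|f_k-\bar h_{w_k}\|_1\le4\tau.$$
We can therefore fix the tasks so that
$$2\,\mathrm{TV}(\widehat Q,Q)+\frac1{T_1}\sum_{k\le T_1}\|f_k-\bar h_{w_k}\|_1\le\frac1{100}.$$

**Step 3: Conclusion.** The algorithm has average error at most $1/10$ on the first $T_1$ tasks. In the logistic model it thus satisfies
$$\mathbb E\|g_S-h_w\|_1\le0.11+2\tau^3\le1/8.$$
Stability on $\mathcal H$ allows us to apply Lemma B.1 with $\kappa=2\tau^{3/2}$. Choose $t=\sqrt{8\log(1/\tau)}$. The second term in the lemma is at most $2t\sqrt\tau+\tau\le1/16$. Hence
$$K\ge\frac{\sqrt d}{16t}\ge\frac{c\sqrt{\log T}}{\log(2B)}.\qquad∎$$

## C Proof of Theorem 4.1

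### C.1 The Lower Bound

Write the examples as $(x_j,b_j,y_j)$, where $y_j=\operatorname{sgn}(w\cdot x_j-b_j)$, and let $B=\max\{1,m/d\}$. We have
$$\mathbb E\langle f_w,w\cdot x\rangle=\sqrt{\frac2\pi}\;\mathbb E\frac{|w|^2}{\sqrt{1+|w|^2}}\ge\sqrt{\frac2\pi}\,\frac{(\mathbb E|w|)^2}{\sqrt2}\ge0.359.$$
So (7) gives
$$\mathbb E\langle g_S,w\cdot x\rangle\ge0.04.\tag{9}$$

**Step 1: The posterior mean.** Let $S^{-j}$ be the prompt without example $j$. Let $p_j$ and $F_j$ be the conditional density and distribution function of $w\cdot x_j$ given $(S^{-j},x_j)$. Given also $b_j$, the two labels have probabilities $q_j(-1)=F_j(b_j)$ and $q_j(1)=1-F_j(b_j)$.

The posterior of $w$ is the prior restricted to the polyhedron $\{w:y_j(w\cdot x_j-b_j)\ge0\text{ for all }j\}$. The prior density $\gamma$ satisfies $\nabla\gamma=-d\,w\gamma$. The divergence theorem, with one term for each facet, gives almost surely
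$$\mathbb E[w\mid S]=\frac1d\sum_j\omega_jx_j,\qquad\omega_j=\frac{y_j\,p_j(b_j)}{q_j(y_j)}.$$
Almost surely, $p_j(b_j)=0$ when either label has probability zero. Thus, for any function $A$ of the prompt,
$$\mathbb E[\omega_jA\mid S^{-j},x_j,b_j]=p_j(b_j)\big(A|_{y_j=1}-A|_{y_j=-1}\big).\tag{10}$$

Put $u_j=x_j/|x_j|$ and $\delta=1/(100B)$. With the convention $0/0=0$, define
$$t_j(b)=2\sqrt{\log\Big(1+\frac{p_j(b)}{\delta F_j(b)(1-F_j(b))}\Big)},\qquad t_j=t_j(b_j).$$
The level $t_j$ does not depend on $y_j$, and $|\omega_j|e^{-t_j^2/4}\le\delta$. We split the correlation as
$$\mathbb E\langle g_S,w\cdot x\rangle=\frac1d\sum_j\mathbb E\Big[\omega_j|x_j|\,\big\langle g_S,\ \mathrm{clip}_{t_j}(u_j\cdot x)+\mathrm{tail}_{t_j}(u_j\cdot x)\big\rangle\Big].$$
All terms are integrable, because $\mathbb E[|\omega_j||x_j|]=2\mathbb E[p_j(b_j)|x_j|]\le\sqrt d$.

**Step 2: The tails.** Let $X$ be the matrix with rows $x_j$. For odd functions $\psi_j$ that are square integrable under the standard Gaussian law,
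$$\Big\|\sum_j|x_j|\,\psi_j(u_j\cdot x)\Big\|_2^2\le\|X\|_{\rm op}^2\sum_j\|\psi_j(u_j\cdot x)\|_2^2.$$
To see this, expand in Hermite polynomials. Different degrees are orthogonal. In degree $k\ge1$, the Gram matrix has entries $(x_i\cdot x_j)(u_i\cdot u_j)^{k-1}$. It is the entrywise product of $XX^\top$ with a positive semidefinite matrix of unit diagonal. By Schur's inequality, its norm is at most $\|X\|_{\rm op}^2$.

Take $\psi_j=\omega_j\,\mathrm{tail}_{t_j}$, whose norm is at most $\delta$ by (6). Since $\mathbb E\|X\|_{\rm op}\le\sqrt m+\sqrt d$ [17], the tails contribute at most
$$(\sqrt m+\sqrt d)\sqrt m\,\delta/d\le2B\delta=0.02.$$

**Step 3: The clipped parts.** By (10), (6) and stability, these contribute at most $\frac Kd\mathbb E[p_1(b_1)|x_1|t_1(b_1)]$. The variable $b_1$ is independent of $(S^{-1},x_1)$ and has density below $1$. With $\xi=w\cdot x_1$, the contribution is therefore at most
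$$\frac Kd\,\mathbb E\Big[|x_1|\int p_1(b)t_1(b)\,db\Big]\le\frac K{\sqrt d}\big(\mathbb E\,t_1(\xi)^2\big)^{1/2}.\tag{11}$$

Since $F_1(\xi)$ is uniform on $[0,1]$,
$$\tfrac14\mathbb E\,t_1(\xi)^2\le\log(1+1/\delta)+2+\mathbb E\log p_1(\xi)+\mathbb E\log(1+1/p_1(\xi)).$$
The last term is at most an absolute constant. Indeed, $1+1/p_1\le(1+\varphi/p_1)/\varphi$, while $\mathbb E[\varphi(\xi)/p_1(\xi)]\le1$ and $\mathbb E\xi^2=1$.

The remaining expectation is $-h(\xi\mid S^{-1},x_1)$, where $h$ denotes differential entropy. Subadditivity of entropy in an independent, uniformly random orthonormal basis gives
$$h(\xi\mid S^{-1},x_1)\ge\mathbb E\log|x_1|+\frac1d\,h(w\mid S^{-1}).$$
An arrangement of at most $m$ hyperplanes in $\mathbb R^d$ has at most $(eB)^d$ cells. So $I(w;S^{-1})\le d\log(eB)$, and
$$\frac1d\,h(w\mid S^{-1})\ge\frac12\log\frac{2\pi e}d-\log(eB).$$
Also $\mathbb E\log|x_1|\ge\frac12\log d-C$. We conclude that $\mathbb E\,t_1(\xi)^2\le C\log(2B)$.

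**Step 4: Conclusion.** Combining (9), Step 2 and (11) yields $2B\ge e^{cd/K^2}$. This proves the claim when $m\ge d$.

When $m<d$, it gives $e^{cd/K^2}\le2$, so it suffices to prove $m\ge cd$. We have $I(w;S)\le m\log2$. The Gaussian maximum-entropy bound then gives $\mathbb E|w-\mathbb E[w\mid S]|^2\ge4^{-m/d}$, and hence $\mathbb E|\mathbb E[w\mid S]|^2\le2m/d$. By Cauchy–Schwarz, the left side of (9) is at most $\sqrt{2m/d}$. ∎

### C.2 The Upper Bound

Here $x$ denotes the whole input in $\mathbb R^{d+1}$. For $\rho\in(0,1/2]$, put $\bar\rho=\sqrt{1-\rho^2}$. Let $k(x,x')$ be the density of a $\rho$-correlated Gaussian pair with respect to $\mu\otimes\mu$. It satisfies
$$\|k(x,\cdot)\|_1=1\ \text{ for every }x,\qquad\iint k^2\,d\mu\,d\mu=(1-\rho^2)^{-(d+1)}.$$
Define $\widehat U(x')=\frac1m\sum_jy_jk(x_j,x')$ and $\bar y=\frac1m\sum_jy_j$. Let $\Lambda(s)=\int_{-s}^s\varphi$, an odd increasing function. On the task $f=\operatorname{sgn}(u\cdot x-b)$ with $|u|=1$,
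$$\mathbb E\widehat U(x')=\Lambda\big((\rho\,u\cdot x'-b)/\bar\rho\big),\qquad\mathbb E\bar y=\Lambda(-b).$$
Set
$$\Theta(v)=\Lambda\Big(\frac{\rho-1}{\bar\rho}\,\mathrm{clip}_4(-\Lambda^{-1}(v))\Big).$$
This function is $C$-Lipschitz on $[-1,1]$.

Call $x'$ *good* if $|u\cdot x'|\le3$ and $|u\cdot x'-b|\ge0.01$. The other points have measure at most $0.011$. For good $x'$ we claim that
$$f(x')\big(\mathbb E\widehat U(x')-\Theta(\mathbb E\bar y)\big)\ge c_1\rho,\tag{12}$$
with an absolute constant $c_1>0$. By symmetry, assume $f(x')=1$. Then $\bar b=\mathrm{clip}_4(b)$ satisfies $b\le\bar b\le u\cdot x'-0.01$. Hence
$$\frac{\rho\,u\cdot x'-b}{\bar\rho}\ge\frac{(\rho-1)\bar b}{\bar\rho}+\frac\rho{100}.$$
The first term on the right lies in $[-4,4]$, and $\Lambda'$ is bounded below on $[-5,5]$. This proves (12).

Now define
$$g_S=\mathrm{clip}_1\big((\widehat U-\Theta(\bar y))/(c_1\rho)\big).$$
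Replacing one example changes $\widehat U$ by at most $2/m$ in $L_1$, and changes $\bar y$ by at most $2/m$. So the algorithm is strongly $(C_1/\rho)$-stable for an absolute constant $C_1$. By (12) and the variance bounds for $\widehat U$ and $\bar y$,
$$\mathbb E\|g_S-f\|_1\le0.022+\frac C\rho\sqrt{\frac{(1-\rho^2)^{-(d+1)}}m}.$$
For $K\ge2C_1$, choose $\rho=\max\{C_1/K,\,1/(2\sqrt d)\}$. Then $\rho^{-2}\le4d$ and $(1-\rho^2)^{-(d+1)}\le e^{1+4C_1^2d/K^2}$. The error is thus at most $1/20$ once $m\ge Cde^{Cd/K^2}$. ∎

## D Proof of Theorem 5.1

**Part (a).** Let $\mathcal N\subset\mathcal F$ be a finite $(1/m)$-net in $L_1(\mu)$. Apply Lemma A.2 to $\mathcal N\subset L_2(\mu)$, with $s=2/K$ and with $R(f)=\widehat{\mathcal L}_S(f)$, the empirical risk. Output $g_S=\mathbb E_Z\hat f$. One example changes $R$ by at most $2/m$, so
$$\|g_S-g_{S'}\|_1\le\|g_S-g_{S'}\|_2\le K/m.$$
If $f_0$ minimizes $\mathcal L_{\mathcal D}$ over $\mathcal N$, then
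$$\mathcal L_{\mathcal D}(\hat f)\le\mathcal L_{\mathcal D}(f_0)+2\max_{f\in\mathcal N}\big|\mathcal L_{\mathcal D}(f)-\widehat{\mathcal L}_S(f)\big|+s\max_{f\in\mathcal N}\langle Z,f-f_0\rangle.$$
By Dudley's entropy integral and Haussler's bound, the two maxima have expectations at most $C\sqrt{d/m}$ and $C\sqrt d$, respectively [17, Chapter 8]. The risk is convex, and the net costs at most $1/m$. This proves (a).

**Part (b).** Suppose the excess risk is at most $\varepsilon$ on every binary task, where $0<\varepsilon\le1/16$. Use the logistic model with $a=16\varepsilon$ and $\tau=1/64$. For each $w$, the optimal predictor is $h_w$, and a predictor $g$ has excess risk
$$a\,\mathbb E_x\big[|\tanh(w\cdot x/\tau)|\,|g-h_w|\big].$$
By (8), $\mathbb E\|g_S-h_w\|_1\le\varepsilon/a+4\tau=1/8$. Lemma B.1 with $\kappa=0$ now gives
$$\frac18\le\frac{16\varepsilon}{\sqrt d}\big(Kt+8\sqrt m\,e^{-t^2/4}\big)\qquad\text{for all }t\ge0.$$
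The choice $t=0$ yields $\varepsilon\ge c\sqrt{d/m}$. The choice $t=\sqrt{2\log(e+m/K^2)}$ gives $\sqrt m\,e^{-t^2/4}\le K$, and hence
$$\varepsilon\ge\frac{c\sqrt d}{K\sqrt{\log(e+m/K^2)}}.$$
Averaging the two bounds proves (b). ∎
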